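\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{Doubly logarithmic mixed-integer conic approximations\\ of smooth, strongly convex shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zadik, Lubin and Vielma used formulations with infinitely many constraints to show that a mixed-integer convex representable set can contain infinitely many shapes. We study what shapes cost in a finite conic formulation. First, we describe a convex set with infinitely many edges by two second-order cones and two integer variables. Second, we show that in fixed dimension the epigraph of every $C^3$ function with positive definite Hessian on a cube can be approximated within $\eps$ by a mixed-integer second-order cone formulation of size $O(\log\log(1/\eps))$. Size counts variables and constraints. The coefficients may be very long, but they have polylogarithmic length if the function is analytic. Third, we prove that this size is optimal in the worst case, even for semidefinite formulations, and we find the worst-case trade-off with the number $d$ of integer variables: at any size $s$ above this threshold, the least $d$ satisfies $1+d=\Theta(\log(2+\log(1/\eps)/\log s))$. In contrast, size $(\log(1/\eps))^{\Omega(1)}$ is needed by mixed-integer linear formulations of every such function, and by mixed-integer semidefinite formulations of an explicit strongly convex $C^1$ function.
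\end{abstract}

\noindent\textbf{Keywords} Mixed-integer conic optimization, Mixed-integer programming formulations, Extension complexity

\noindent\textbf{Mathematics Subject Classification} 90C11, 90C22, 90C25

\section{Introduction}

We work with the following finite, conic kind of mixed-integer convex programming (MICP) formulation.

\begin{definition}\label{def:form}
Let $M$ be the set of all $v=(x,y,z)\in\R^{n+p+d}$ with $E_0+\sum_i v_iE_i\succeq0$, where the $E_i$ are real symmetric matrices. The points of $M$ with $z\in\Z^d$ are its \textbf{mixed-integer points}. If their projection onto $x$ is $S$, then $M$ induces a \textbf{semidefinite formulation} of $S$ with $d$ integer variables. Its \textbf{size} is the larger of $n+p+d$ and the order of the matrices.

The formulation is \textbf{linear} if the matrices are diagonal. It is a \textbf{second-order cone} (SOC) formulation if they are block diagonal with blocks of order at most two. A block of order two is a constraint $u^2\le u'u''$, $u',u''\ge0$, on three affine functions.
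\end{definition}

As in \cite{LVZ,ZLV}, the \emph{index set} is $\proj_z(M)$, and $S$ is the union of the convex \emph{$z$-projected sets} $A_z=\proj_x(M\cap(\R^{n+p}\times\{z\}))$, $z\in\Z^d$. For rational linear formulations, Jeroslow and Lowe \cite{JL} showed that $S$ consists of translates of finitely many polytopes. Zadik, Lubin and Vielma \cite{ZLV} showed that this fails when $M$ is an arbitrary closed convex set. They obtain infinitely many recession cones from integer points on a parabola that bounds the index set \cite[Lemma 2.1]{ZLV}. They obtain regular polygons with unboundedly many sides by hiding the changes of shape in the slack of a strictly concave function \cite[Proposition 3.1 and Corollary 3.1]{ZLV}.

Both constructions use infinitely many constraints. Our first question is therefore: \textit{can a single finite conic formulation produce infinitely many combinatorial shapes?} Section~\ref{sec:inf} shows that it can, although not with regular polygons.

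Our main question is quantitative: \textit{how large must a conic formulation of a given convex shape be, and how many integer variables must it have?} We measure accuracy as follows.

\begin{definition}\label{def:model}
Let $f:[0,1]^n\to\R$ and $\eps\ge0$. A set $S\subseteq[0,1]^n\times\R$ is an \textbf{$\eps$-model} of $f$ if $\epi f\subseteq S\subseteq\epi(f-\eps)$. It is a \textbf{weak $\eps$-model} if $\conv S$ is an $\eps$-model.
\end{definition}

Qualitatively, general integer variables are of no use for compact sets: Xu, Wei and Yu \cite{XWY} proved that every compact MICP representable set is a finite union of compact convex sets. The small formulations that we know from the literature have size at least a power of $\log(1/\eps)$. Ben-Tal and Nemirovski \cite{BN} approximate the second-order cone with $O(\log(1/\eps))$ linear inequalities. The logarithm and the exponential can be approximated with $O(\sqrt{\log(1/\eps)})$ second-order cones \cite{FSP,YX}. Vielma and Nemhauser \cite{VN} model $N$ linear pieces with $O(\log N)$ binary variables and constraints, together with $O(N)$ continuous variables. Without integer variables, some $N$-gons need size $N^{\Omega(1)}$ \cite{FRT,AKW}.

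We show that the answer for smooth shapes is doubly logarithmic. For fixed $n$, every $C^3$ function on $[0,1]^n$ with positive definite Hessian has an $\eps$-model with an SOC formulation of size $O(\log\log(1/\eps))$ (Theorem~\ref{thm:upper}). The same bound holds for convex bodies with $C^3$ boundary and positive curvature. Piecewise linear interpolants of such univariate functions, on $N$ equal intervals and with rational values accurate to $O(N^{-2})$, have \emph{exact} formulations of size $O(\log\log N)$.

Conversely, for each $k\ge3$ there is such a function of class $C^k$ for which every semidefinite formulation of a weak $\eps$-model satisfies $\log(1/\eps)\le C^{d+1}\log s$, where $s$ is the size (Theorem~\ref{thm:lower}). The two theorems match. For that function and all $s\ge C'\log\log(1/\eps)$, the least number $d$ of integer variables at size at most $s$ satisfies
\begin{equation}\label{eq:trade}
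1+d=\Theta\left(\log\left(2+\frac{\log(1/\eps)}{\log s}\right)\right).
\end{equation}
The cones cannot be replaced by linear inequalities, and $C^3$ cannot be replaced by $C^1$ (Theorem~\ref{thm:local}).

As is usual for extension complexity, size ignores the length of the coefficients. Ours are rational, and have polylogarithmic length when $f$ is analytic. We make no claim about the strength of the continuous relaxations or about numerical behavior. We also do not prove a matching lower bound for analytic functions.

The upper bound combines the two ideas of \cite{ZLV} recalled above. Huchette and Vielma \cite{HV} also label alternatives by points on a parabola, and exclude the remaining integer points by a special branching rule. We keep those points and use curvature to make them harmless. We evaluate polynomials by division with remainder, a device from the theory of unit-cost arithmetic \cite{BMST,LZ}. The lower bounds slice formulations by the flatness theorem, following \cite{HWZ,CWZ} (see also \cite{XWY}), and count parameters as in \cite{GJ}. The slicing of \cite{CWZ} works at a single accuracy, whereas we change the scale after every slice.

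Throughout, logarithms are binary, $0<\eps\le1/16$ in all size bounds, and constants may depend on $n$ and $f$.

\section{Infinitely many shapes from two cones}\label{sec:inf}

The product of an unbounded integer and a continuous variable is not a convex constraint. On the boundary of a parabolic index set it can nevertheless be computed exactly, and away from the boundary the error is controlled. Let $\Gamma$ be the set of $(a,b,y,p)\in\R^4$ for which there are $b_1,b_2\ge0$ with
\[
0\le y\le1,\qquad b_1+b_2=b,\qquad p^2\le yb_1,\qquad (a-p)^2\le(1-y)b_2 .
\]
This is the usual perspective formulation \cite{CS} for two copies of the region $b\ge a^2$.

\begin{lemma}\label{lem:gamma}
Let $V=b-a^2$. Then $(a,b,y,p)\in\Gamma$ if and only if $y\in[0,1]$, $V\ge0$ and $(p-ay)^2\le Vy(1-y)$. In particular, $V=0$ forces $p=ay$, and all points of $\Gamma$ satisfy
\begin{align}
b+2p+y^2&\ge(a+y)^2+V-\sqrt V,\label{eq:pen1}\\
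b+2p+y&\ge(a+y)^2+\bigl(\sqrt V-\sqrt{y(1-y)}\bigr)^2.\label{eq:pen2}
\end{align}
\end{lemma}
\begin{proof}
For $0<y<1$, suitable $b_1,b_2$ exist exactly when
\[
b\ge\frac{p^2}{y}+\frac{(a-p)^2}{1-y}=a^2+\frac{(p-ay)^2}{y(1-y)} .
\]
For $y\in\{0,1\}$ they exist exactly when $p=ay$ and $b\ge a^2$. Both inequalities follow from $b+2p+y^2-(a+y)^2=V+2(p-ay)$ and $y(1-y)\le1/4$.
\end{proof}

\begin{proposition}\label{prop:parabola}
Let $\ell:\R\to\R$ be the piecewise linear function that interpolates $x^2$ at the integers. Then $t\ge\ell(x)$ if and only if there are $a,b\in\Z$ and $y,p\in\R$ with
\[
(a,b,y,p)\in\Gamma,\qquad x=a+y,\qquad t\ge b+2p+y .
\]
\end{proposition}
\begin{proof}
If $b=a^2$, then $p=ay$ and $b+2p+y=a^2+(2a+1)y=\ell(x)$. These solutions give exactly $\epi\ell$. Any other solution has $V\ge1$, so \eqref{eq:pen2} gives $t\ge x^2+1/4\ge\ell(x)$.
\end{proof}

The convex set $\epi\ell$ has infinitely many edges, so it is not semialgebraic and has no semidefinite formulation with $d=0$. One more integer variable gives an SOC formulation of
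\[
\{(x,t,i):\ i\in\Z,\ i\ge1,\ x\ge0,\ \ell(x)\le t\le i\}.
\]
The connected components of this set are polygons, and the one with $i=k^2$ has $k+2$ sides. This answers our first question. The particular example of \cite{ZLV}, however, cannot be made finite.

\begin{proposition}
If $S\subseteq\R^2$ has a semidefinite formulation, then the regular polygons among its connected components have a bounded number of sides.
\end{proposition}
\begin{proof}
Let $F$ be the field generated over $\Q$ by the coefficients. By the Tarski--Seidenberg theorem, $\proj_{x,z}(M)$ is defined by sign conditions on finitely many polynomials over $F$, of degree at most $D$, say. Let a regular $N$-gon, $N\ge5$, be a component. Each edge has infinitely many points in a single $A_z$. This $A_z$ lies in the polygon, so these are boundary points of $A_z$. Hence a nonzero polynomial in $F[x_1,x_2]$ of degree at most $D$ vanishes on the line through the edge. The slope of the edge is then infinite or has degree at most $D$ over $F$. Using two adjacent edges, $\tan(2\pi/N)$ has degree at most $D^2$ over $F$. Since $F$ is a finite extension of a purely transcendental extension of $\Q$, this bounds the degree of $\tan(2\pi/N)$ over $\Q$, and therefore $N$.
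\end{proof}

\section{Small formulations}\label{sec:upper}

The proof of Proposition~\ref{prop:parabola} suggests a general method. Divide the cube into cells and label the cell $a$ by a point on a product of parabolas. At these labels we will impose a constraint chosen freely for each cell. At every other integer point, \eqref{eq:pen1} pushes the solution upwards, and a coarse model is enough to keep it feasible.

All formulations in this section are SOC formulations with rational coefficients. For $N\ge1$ let $G=\{0,\dots,N-1\}^n$, and let $Q_a=(a+[0,1]^n)/N$ for $a\in G$.

\subsection{A coarse model can be refined at constant cost}

\begin{lemma}\label{lem:table}
For every $\tau:G\to\Q$ there is a system of size $O(n)$, in variables $a,b\in\R^n$, $y,p\in\R$ and auxiliary variables, with the following property. If $a\in G$, $b_l=a_l^2$ for all $l$, and $y\in[0,1]$, then the system is solvable if and only if $p=\tau(a)y$.

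If $\tau=P/D$ on $G$, with $P$ an integer polynomial and $D$ a positive integer, then for fixed $n$ the length of the coefficients is polynomial in $\log N$, $\log D$, and the degree and coefficient length of $P$.
\end{lemma}
\begin{proof}
By interpolation, $\tau$ always has the form $P/D$. Define successively
\[
P_l(a)=P(Z_1,\dots,Z_{l-1},a_l,\dots,a_n),\qquad B_l=1+\max_G|P_l|,\qquad Z_l=2B_l+N
\]
for $l=1,\dots,n+1$. Thus $P_1=P$, and $P_{n+1}$ is a constant. Put $T_l=B_l+B_{l+1}$ and $w_{n+1}=P_{n+1}$, and consider, for $l\le n$,
\begin{equation}\label{eq:div}
w_{l+1}=h_l(Z_l-a_l)+w_l,\qquad |w_l|\le B_l,\qquad |h_l|\le T_l,\qquad h_l\in\Z .
\end{equation}
The difference $P_{l+1}(a)-P_l(a)$ is an integer multiple of $Z_l-a_l$, and has absolute value at most $T_l$. So \eqref{eq:div} has a solution with $w_l=P_l(a)$. Since $Z_l-a_l>2B_l$, downward induction on $l$ shows that there is no other. Hence $w_1=P(a)$.

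The only nonlinear terms in \eqref{eq:div} are the products $a_lh_l$. We impose
\[
\bigl(a_l,\ b_l,\ (h_l+T_l)/(2T_l),\ \pi_l\bigr)\in\Gamma
\]
and replace $a_lh_l$ by $T_l(2\pi_l-a_l)$. By Lemma~\ref{lem:gamma} this is exact when $b_l=a_l^2$.

A second copy of the construction, for the polynomial $P^2$, gives a variable $w_1'=P(a)^2$. The constraint $(w_1,w_1',y,Dp)\in\Gamma$ then says exactly that $Dp=P(a)y$. Finally, each of the $n$ substitutions multiplies the length of the numbers by $O(1+\deg P)$, which gives the last claim.
\end{proof}

The lemma says nothing about the case $b_l\ne a_l^2$, and the next proposition does not need it to.

\begin{proposition}[Refinement]\label{prop:refine}
Let $\varphi:[0,1]^n\to\R$ and $\eta\ge0$. Let $\lambda>0$ be rational and let $N\ge1$ and $K\ge4$ be integers. Suppose that
\begin{enumerate}
\item $\varphi-\lambda\|x\|^2$ has an $e$-model $S_0$, where $e\le\lambda K/(2N^2)$, and
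\item for each $a\in G$ there is a function $q_a(x)=\alpha_a+\beta_a^Ty+\|H_ay\|^2$ of $y=Nx-a$, with $\alpha_a\in\Q$, $\beta_a\in\Q^n$ and $H_a\in\Q^{n\times n}$, such that $\varphi-\eta\le q_a\le\varphi$ on $Q_a$.
\end{enumerate}
Then adding $O(n^3+nK)$ variables and constraints to a formulation of $S_0$ gives a formulation of an $\eta$-model of $\varphi$.
\end{proposition}
\begin{proof}
We impose
\begin{align}
&a\in G,\quad b\in\Z^n,\quad x=(a+y)/N,\quad (a_l,b_l,y_l,p_l)\in\Gamma,\quad b_l\equiv a_l^2\ (\mathrm{mod}\ K)\quad\forall l,\label{eq:r1}\\
&(x,t_0)\in S_0,\qquad t\ge t_0+\lambda N^{-2}\textstyle\sum_l(b_l+2p_l+y_l^2),\label{eq:r2}\\
&t\ge w_0+\textstyle\sum_lw_l+\sum_k\bigl(\sum_lw_{kl}\bigr)^2 .\label{eq:r3}
\end{align}
The variables $w_0$, $w_l$ and $w_{kl}$ are tied to $\alpha_a\cdot1$, $(\beta_a)_l\,y_l$ and $(H_a)_{kl}\,y_l$ by $O(n^2)$ systems from Lemma~\ref{lem:table}. Each congruence is written with binary variables $\sigma_0,\dots,\sigma_{K-1}$ that sum to one and integers $u,u'$, as $a_l=Ku+\sum_rr\sigma_r$ and $b_l=Ku'+\sum_rr^2\sigma_r$. The size bound follows.

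Let $t\ge\varphi(x)$. Choose $a$ with $x\in Q_a$, and put $b_l=a_l^2$, $p_l=a_ly_l$ and $t_0=t-\lambda\|x\|^2$. Then \eqref{eq:r1} and \eqref{eq:r2} hold, and \eqref{eq:r3} reads $t\ge q_a(x)$, which is true.

Conversely, take any solution. Each $V_l=b_l-a_l^2$ is a nonnegative multiple of $K$. If all $V_l$ vanish, then \eqref{eq:r3} gives $t\ge q_a(x)\ge\varphi(x)-\eta$. Otherwise $\sum_l(V_l-\sqrt{V_l})\ge K/2$, and \eqref{eq:r2} and \eqref{eq:pen1} give
\[
t\ge\varphi(x)-\lambda\|x\|^2-e+\lambda\|x\|^2+\frac{\lambda K}{2N^2}\ge\varphi(x).\qedhere
\]
\end{proof}

\subsection{Smooth shapes have doubly logarithmic size}

Proposition~\ref{prop:refine} accepts an error of order $N^{-2}$, and with Taylor polynomials it returns an error of order $N^{-3}$. Each application uses up some curvature, but the amounts can be made summable.

\begin{theorem}\label{thm:upper}
Let $f\in C^3([0,1]^n)$ have positive definite Hessian. There is a constant $C\ge 2$ such that, for every $\eps$ and every integer $m\ge C$, the function $f$ has an $\eps$-model with an SOC formulation of size at most $C(m^n+L)$ and with at most $CL$ integer variables, where
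\[
L=\log\left(2+\frac{\log(1/\eps)}{\log m}\right).
\]
In particular, a fixed $m$ gives size $O(\log\log(1/\eps))$. If $f$ is real analytic on a neighborhood of the cube and $m$ is fixed, the coefficients can be chosen with $(\log(1/\eps))^{O(1)}$ bits.
\end{theorem}
\begin{proof}
Let $\nabla^2f\succeq\mu I$ with $\mu>0$, and fix a rational $0<\lambda\le\mu/4$. The functions $f-\Lambda\|x\|^2$, $0\le\Lambda\le\lambda$, have Hessians $\succeq(\mu/2)I$ and uniformly bounded $C^3$ norms. So there are constants $C_0,C_1\ge1$ for which each of them has the following two properties.
\begin{enumerate}
\item It has a $C_0m^{-2}$-model given by $m^n+2n$ rational linear inequalities. Take the tangent plane at a corner of each cell of mesh $1/m$, round it, and lower it by $O(m^{-2})$.
\item For every $N$, it satisfies condition 2 of Proposition~\ref{prop:refine} with $\eta=C_1N^{-3}$. Take the Taylor polynomial of degree two at $a/N$, and write its quadratic part as $\|H_ay\|^2$ by Cholesky factorization. Replace all entries by rationals within $N^{-3}$, and lower $\alpha_a$ by $O(N^{-3})$.
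\end{enumerate}
Put $e_0=C_0m^{-2}$ and $e_i=e_0^{(5/4)^i}$. For $m\ge C_0$ we have $e_0\le1/m$, so the least $T\ge0$ with $e_T\le\eps$ is $O(L)$. Let
\[
\lambda_i=2^{-i}\lambda,\qquad f_i=f-(\lambda_{i+1}+\dots+\lambda_T)\|x\|^2\qquad(0\le i\le T).
\]
Then $f_T=f$ and $f_{i-1}=f_i-\lambda_i\|x\|^2$. We construct an $e_i$-model of $f_i$ by induction. The case $i=0$ is property 1.

For $i\ge1$ we have $e_{i-1}\le e_0^{i/4}$, because $(5/4)^{i-1}\ge i/4$. Hence, if $m$ is large enough, then $e_{i-1}\le2\lambda_i$ for all $i\ge1$. Apply Proposition~\ref{prop:refine} to $\varphi=f_i$ with $\lambda_i$ in place of $\lambda$, $K=4$ and $N=\lfloor(2\lambda_i/e_{i-1})^{1/2}\rfloor\ge1$. The new error is
\[
C_1N^{-3}\le8C_1\left(\frac{2^ie_{i-1}}{2\lambda}\right)^{3/2}\le 8C_1(2\lambda)^{-3/2}\bigl(2^{3/2}e_0^{1/16}\bigr)^i\,e_{i-1}^{5/4}.
\]
If $m$ is large enough, this is at most $e_{i-1}^{5/4}=e_i$ for all $i\ge1$. Each of the $T$ steps adds $O(1)$ variables and constraints, which proves the bounds on size and integer variables.

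Now let $f$ be analytic. Every $N$ that we used is $O(\eps^{-1/2})$, since $e_{i-1}>\eps$. The value, the gradient and the Cholesky factor in property 2 are analytic in the base point and in $\Lambda$, on a neighborhood of $[0,1]^n\times[0,\lambda]$. The Chebyshev expansion of such a function converges geometrically. So each of them is approximated within $N^{-3}$ by a polynomial of degree $O(\log(2N))$ whose coefficients are rationals with $O(\log(2N))$ bits and a common denominator. We use these polynomials for the rounding in property 2 and apply the last claim of Lemma~\ref{lem:table}.
\end{proof}

\begin{corollary}
Let $\mathcal B\subseteq\R^n$ be a convex body with $0$ in its interior, whose boundary is of class $C^3$ and has positive Gauss curvature. For every $\eps$, some set $S$ with $\mathcal B\subseteq S\subseteq(1+\eps)\mathcal B$ has an SOC formulation of size $O(\log\log(1/\eps))$.
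\end{corollary}
\begin{proof}
The squared gauge $u$ of $\mathcal B$ is $C^3$ with positive definite Hessian away from $0$. Take a rational cube containing $\mathcal B$, and let $v=1/4+c\|x\|^2$ with $c>0$ so small that $v\le1/2$ on the cube. Let $\chi$ be smooth and convex, with $\chi(\theta)=|\theta|/2$ for $|\theta|\ge1/8$, and put $f=(u+v)/2+\chi(u-v)$.

Near $0$ we have $f=v$. Elsewhere $\nabla^2f$ dominates a convex combination of $\nabla^2u$ and $\nabla^2v$. So Theorem~\ref{thm:upper} applies to $f$. Moreover, $f=u$ where $u\ge5/8$, and $f<1$ elsewhere. The section $t=1$ of an $\eps$-model of $f$ therefore lies between $\{u\le1\}$ and $\{u\le1+\eps\}$.
\end{proof}

A last refinement step with $\eta=0$ gives exact formulations. The next corollary is a finite counterpart of \cite[Proposition 3.1]{ZLV}: within a thin band around a smooth curve, the vertices can be chosen freely.

\begin{corollary}\label{cor:exact}
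Let $f\in C^3([0,1])$ with $f''>0$, and let $A>0$. Let $N\ge4$, and let $\varphi$ be the piecewise linear interpolant of points $(j/N,t_j)$, $0\le j\le N$, where the $t_j$ are rational and $|t_j-f(j/N)|\le A/N^2$. Then $\epi\varphi$ has an SOC formulation of size $O(\log\log N)$, and of size $O(1)$ if $f(x)=x^2$. The constants depend only on $f$ and $A$.
\end{corollary}
\begin{proof}
We have $|\varphi-f|\le A'/N^2$ for a rational $A'$ that depends only on $f$ and $A$. Fix a rational $0<\lambda<\min f''/2$. Take the $N^{-2}$-model of $f-\lambda x^2$ from Theorem~\ref{thm:upper} and lower it by $A'/N^2$. The result is a $(2A'+1)N^{-2}$-model of $\varphi-\lambda x^2$. Now apply Proposition~\ref{prop:refine} with $\eta=0$, $q_a=\varphi|_{Q_a}$ and a fixed $K\ge\max\{4,(4A'+2)/\lambda\}$. If $f(x)=x^2$, take $\lambda=1$ and start from the model $[0,1]\times\R_+$ of the zero function.
\end{proof}

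\section{Lower bounds}\label{sec:lower}

Formulations in this section may have arbitrary real coefficients. Setting $x_2=\dots=x_n=0$ in a weak $\eps$-model gives a weak $\eps$-model of the restricted function, because these equations define a face of the cube. It therefore suffices to treat $n=1$. We use three known results.
\begin{itemize}
\item \emph{Flatness} \cite{KL}. A compact convex subset of $\R^d$ without integer points has width $O(d^2)$ along some nonzero integer vector.
\item \emph{Quantifier elimination} \cite{Ren}. Consider a formula over the reals with at most two quantifier blocks, $s^{O(1)}$ variables and $s^{O(1)}$ quadratic polynomials. It is equivalent to a quantifier-free formula with $2^{s^{O(1)}}$ polynomials of degree $2^{s^{O(1)}}$.
\item \emph{Sign vectors} \cite{War,GJ}. Any $u$ polynomials of degree at most $D$ in $r$ variables take at most $(O(uD))^r$ sign vectors.
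\end{itemize}

Let $f\in C^1([0,1])$ be such that $f-\mu x^2/2$ is convex for some $\mu>0$. Let $M$ induce a formulation of a weak $\eps$-model $S$ of $f$, with size $s$ and $d$ integer variables. For each $x_0\in[0,1]$ we have $(x_0,f(x_0))\in\conv S$. So some $(x,t)\in S$ lies on or below the tangent at $x_0$, and
\[
f(x)-\eps\le t\le f(x)-\mu(x-x_0)^2/2 .
\]
Letting $x_0$ range over a grid, we obtain finitely many mixed-integer points of $M$, which we call \emph{witnesses}. They satisfy $f(x)-\eps\le t\le f(x)$, and every point of $[0,1]$ is within $\eps'=O(\sqrt\eps)$ of the $x$-coordinate of one of them.

We now add bounds on all variables that keep the witnesses, including $0\le x\le1$ and $|t|\le1+\max|f|$. This makes $M$ compact, of size at most $3s$. A \emph{piece} is a compact set as in Definition~\ref{def:form}, with $0\le x\le 1$, whose mixed-integer points all satisfy $t\ge f(x)-\eps$. Its \emph{shadow} is its projection onto $(x,t)$, with integrality ignored. A piece whose shadow reaches well below $f$ can be sliced.

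\begin{lemma}\label{lem:split}
Let $M'$ be a piece with $d'$ integer variables, on which $x$ lies in an interval $J=[x_-,x_+]\subseteq[0,1]$. Suppose that $\Omega\ge|J|\,(f'(x_+)-f'(x_-))$ and that $t\le f(x)+\Omega$ on $M'$. If some point of $M'$ has $t\le f(x)-\delta$, where $4\eps\le\delta\le\Omega$, then $d'\ge1$. Moreover, the mixed-integer points of $M'$ are covered, up to a change of the integer coordinates, by those of $O(d'^2\Omega/\delta)$ pieces with $d'-1$ integer variables and no larger size.
\end{lemma}
\begin{proof}
Let $v_0$ be the given point, with first coordinate $x_0$, and let $\theta=\delta/(6\Omega)$. For $x\in J$, the tangent at $x_0$ gives
\[
f((1-\theta)x_0+\theta x)\ge f(x_0)+\theta f'(x_0)(x-x_0)\ge(1-\theta)f(x_0)+\theta f(x)-\theta\Omega .
\]
Hence every point of $(1-\theta)v_0+\theta M'\subseteq M'$ satisfies
\[
t-f(x)\le-(1-\theta)\delta+2\theta\Omega\le-\delta/2<-\eps .
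\]
So this set has no mixed-integer point, and in particular $d'\ge1$. By flatness, the index set of $M'$ has width $O(d'^2/\theta)$ along a primitive integer vector $c$. Intersect $M'$ with each hyperplane $c^Tz=j$, $j\in\Z$, that meets it, and parametrize the integer points of the hyperplane affinely by $\Z^{d'-1}$.
\end{proof}

\subsection{The number of integer variables is optimal}

We first construct a smooth function that no small continuous formulation can follow on a large set.

\begin{lemma}\label{lem:random}
Let $k\ge3$ and $\kappa=2k+4$. There are $f\in C^k([0,1])$, with $1\le f''\le3$, $|f'|\le3$ and $|f|\le2$, and a constant $c_0>0$ such that the following holds for every sufficiently large power of two $m$ and $\delta=m^{-\kappa}$. If a compact set $R\subseteq\epi(f-\delta)$ has a semidefinite formulation of size at most $m^{c_0}$ without integer variables, then
\[
U(R)=\{x\in[0,1]:(x,f(x))\in R+[-\delta,\delta]^2\}
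\]
has measure at most $m^{-1/4}$.
\end{lemma}
\begin{proof}
Let $\psi(\theta)=(\theta(1-\theta))^{k+1}$ on $[0,1]$ and $\psi=0$ elsewhere. With independent $\xi_{m,i}$, uniform on $[0,1]$, put
\[
f(x)=x^2+c\sum_{m=2,4,8,\dots}m^{-k-1}\sum_{i=0}^{m-1}\xi_{m,i}\,\psi(mx-i).
\]
The series converges in $C^k$, and the stated bounds hold if $c>0$ is small. Fix a large $m$ and let $\rho=m^{-1/4}$.

\emph{Discretization.} Let $X$ be the set of points of $(\delta\Z)^2$ in $[0,1]\times[-3,3]$, and let $\hat x=\delta\lfloor x/\delta\rfloor$. For a planar set $R$ define
\[
\gamma_R(x)=\min\{t:(\hat x,t)\in X\cap(R+[-2\delta,2\delta]^2)\},\qquad\min\emptyset=\infty .
\]
Suppose that $R\subseteq\epi(f-\delta)$ and $x\in U(R)$. Rounding $(x,f(x))$ down to $X$ shows that $\gamma_R(x)\le f(x)$. Also, some $(x',t')\in R$ has $|x'-x|\le3\delta$ and $\gamma_R(x)\ge t'-2\delta$, so $\gamma_R(x)\ge f(x')-3\delta\ge f(x)-12\delta$. Thus $|\gamma_R-f|\le12\delta$ on $U(R)$.

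\emph{Counting.} Let $R$ have a formulation of size at most $s$, $s\ge2$, without integer variables. Write its matrix inequality as $E_0+\sum v_iE_i=YY^T$. Membership in $R+[-2\delta,2\delta]^2$ is then an existential formula with $s^{O(1)}$ variables and quadratic polynomials, in which the $O(s^3)$ entries of the $E_i$ are free variables. Eliminate the quantifiers, substitute each point of $X$, and count sign vectors. This shows that there are at most $|X|^{s^{O(1)}}$ functions $\gamma_R$. For a small constant $c_0$ and $s\le m^{c_0}$, their number is $\exp(O(m^{1/4}\log m))$. This family of functions does not depend on $f$.

\emph{One function.} Fix $\gamma$ in the family, and condition on all $\xi_{m',i}$ with $m'\ne m$. Let $\zeta_i$ be the fraction of $[i/m,(i+1)/m]$ on which $|\gamma-f|\le12\delta$. The $\zeta_i$ are independent. If $mx-i\in[\rho/8,1-\rho/8]$, then $f(x)$ is uniform on an interval of length at least $cm^{-k-1}(\rho/16)^{k+1}$. For such $x$,
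\[
\Pr\bigl[\,|\gamma(x)-f(x)|\le12\delta\,\bigr]=O(m^{-\kappa+5(k+1)/4})\le\rho/4 .
\]
Hence $\mathbb E\zeta_i\le\rho/2$. By Hoeffding's inequality, the mean of the $\zeta_i$ exceeds $\rho$ with probability at most $\exp(-m\rho^2/2)=\exp(-\sqrt m/2)$.

By a union bound, the conclusion fails for $m$ with probability at most $\exp(O(m^{1/4}\log m)-\sqrt m/2)$. These probabilities are summable, so almost surely it fails for only finitely many $m$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $k\ge3$ there are $f\in C^k([0,1]^n)$ with positive definite Hessian and a constant $C$ with the following property. If a weak $\eps$-model of $f$ has a semidefinite formulation of size $s$ with $d$ integer variables, then
\[
\log(1/\eps)\le C^{d+1}\log s .
\]
In particular, $s=\Omega(\log\log(1/\eps))$, and $s=\eps^{-\Omega(1)}$ whenever $d$ is bounded.
\end{theorem}
\begin{proof}
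For $n=1$ take $f$ from Lemma~\ref{lem:random}. For larger $n$ add $x_2^2+\dots+x_n^2$, which reduces the claim to $n=1$. Note that $s\ge2$. Let $m_0$ be the least power of two above $s^{C_0}$, and put
\[
m_{i+1}=m_i^{8(\kappa+2)},\qquad\delta_i=m_i^{-\kappa}.
\]
We choose the constant $C_0$ so large that $m_0\ge2^{16}$, that Lemma~\ref{lem:random} applies to size $3s$ for every $m\ge m_0$, and that Lemma~\ref{lem:split}, with $J=[0,1]$, $\Omega=5$ and $d'\le s$, gives at most $m_0/\delta$ pieces.

Suppose that $4\eps+3\eps'\le\delta_d$. We process the pieces in stages $i=0,\dots,d$, starting from $M$ alone. At stage $i$ there are at most $m_i^{1/8}$ pieces, each with $d-i$ integer variables. We retire those whose shadow lies in $\epi(f-\delta_i)$, and apply Lemma~\ref{lem:split} with $\delta=\delta_i$ to the others. This leaves at most
\[
m_i^{1/8}\,m_0\,m_i^\kappa\le m_i^{\kappa+2}=m_{i+1}^{1/8}
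\]
pieces for the next stage. At stage $d$ no integer variables remain, so by Lemma~\ref{lem:split} every piece is retired. Hence every witness belongs to a retired piece.

For each $x\in[0,1]$, some witness projects to within $\eps+3\eps'\le\delta_d$ of $(x,f(x))$ in the maximum norm. So the sets $U(R)$ cover $[0,1]$, where $R$ ranges over the shadows of the retired pieces and $U(R)$ is formed with the $\delta_i$ of the corresponding stage. By Lemma~\ref{lem:random}, their total measure is at most $\sum_im_i^{1/8}m_i^{-1/4}<1$, a contradiction.

Therefore $\delta_d<4\eps+3\eps'=O(\sqrt\eps)$, which means that
\[
\log(1/\eps)\le2\kappa\,(8\kappa+16)^d\log m_0+O(1).
\]
Since $\log m_0=O(\log s)$, the inequality follows. The consequences follow from it and from $d\le s$.
\end{proof}

Taking $m$ of order $s^{1/n}$ in Theorem~\ref{thm:upper} and comparing with Theorem~\ref{thm:lower} proves \eqref{eq:trade}. The size $O(\log\log N)$ in Corollary~\ref{cor:exact} is also optimal for this $f$, because a vertical translate of $\epi\varphi$ is an $O(N^{-2})$-model of $f$.

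\subsection{Both the cones and the smoothness are needed}

In the previous proof, the scale shrank by a power at each stage. We conclude with two situations in which it need only shrink by a factor that does not depend on $\eps$. The required size is then exponentially larger.

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item Let $f\in C^2([0,1]^n)$ have positive definite Hessian. Every linear formulation of a weak $\eps$-model of $f$ has size $s$ with $\log(1/\eps)=O(s^2\log s)$.
\item Let $\Phi$ be the Cantor function on $[0,1]$ and $f(x)=x^2/2+\int_0^x\Phi$. Every semidefinite formulation of a weak $\eps$-model of $f$ has size $s$ with $\log(1/\eps)\le s^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $n=1$. At stage $i$ we have an interval $J_i$ and at most $(O(s^2))^i$ pieces, of size $O(s)$ and with $d-i$ integer variables, that contain all witnesses over $J_i$. We start with $J_0=[0,1]$ and $M$. In each case we will find intervals $J_{i+1}\subseteq J'=[x_-,x_+]\subseteq J_i$ with the following property, where $\Omega=|J'|\,(f'(x_+)-f'(x_-))$ and $0<c\le1$ is a constant.
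\begin{itemize}
\item[$(*)$] Every piece that contains a witness over $J_{i+1}$ has a point with $x\in J'$ and $t\le f(x)-c\Omega$.
\end{itemize}
If $c\Omega<4\eps$ we stop; then $|J_{i+1}|=O(\sqrt\eps)$, because $\Omega\ge\mu|J'|^2$. Otherwise we discard the pieces with no witness over $J_{i+1}$. In the others we require that $x\in J'$ and that $(x,t)$ lie on or below the chord of $f$ over $J'$. These three inequalities keep the witnesses over $J'$ and the point from $(*)$, and they imply $t\le f(x)+\Omega$. Lemma~\ref{lem:split} then replaces each piece by $O(s^2)$ pieces.

If stage $d$ is completed, Lemma~\ref{lem:split} shows that all its pieces were discarded. Then there is no witness over $J_{d+1}$, so $|J_{d+1}|\le2\eps'$. In either event, some $J_i$ with $i\le d+1$ has length $O(\sqrt\eps)$. Hence
\begin{equation}\label{eq:ratio}
\log(1/\eps)\le O(1)+2(d+1)\max_i\log\bigl(|J_i|/|J_{i+1}|\bigr).
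\end{equation}
Note that there are never more than $2^{O(s\log s)}$ pieces.

\emph{Case 1.} Each piece is a polytope with $O(s)$ facets, so its shadow has $2^{O(s)}$ vertices. Choose $J'\subseteq J_i$ of length $2^{-O(s\log s)}|J_i|$ such that no shadow has a vertex over its interior, and let $J_{i+1}$ be its middle third. Suppose a piece has a witness over $x^*\in J_{i+1}$. The lower boundary $g$ of its shadow is then affine on all of $J'$, and $g(x^*)\le f(x^*)$. Since $(f-g)''\ge\mu$, one endpoint of $J'$ has $f-g\ge\mu|J'|^2/18$. As $\Omega\le|J'|^2\max f''$, this proves $(*)$, and \eqref{eq:ratio} gives the claim.

\emph{Case 2.} Each $J_i$ will be one of the closed intervals in the construction of the Cantor set. Let $J_i$ have length $3^{-r}$, and consider its $2^u$ such subintervals $J'$ of length $3^{-q}$, where $q=r+u$. For each of them $6^{-q}\le\Omega\le2\cdot6^{-q}$. Put
\[
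J''=x_-+3^{-q}\,[2/9,1/3],\qquad w=(2/9)\,3^{-q},\qquad\delta=6^{-q}/144,
\]
and write $\Delta h(x)=h(x-w)-2h(x)+h(x+w)$. For $x\in J''$ we have $x\pm w\in J'$ and
\[
\Delta f(x)=\int(w-|x'-x|)_+\,df'(x')\ge\frac{3^{-q}}9\cdot2^{-q-2}=4\delta .
\]

Fix a piece, and let $g$ be the lower boundary of its shadow, extended by $+\infty$. Call $J'$ \emph{bad} if the piece has a witness over some $x^*\in J''$ and $g>f-\delta$ on $J'$. In that case $\Delta g(x^*)\ge2\delta$. Let $x_1<\dots<x_b$ be such points, one for each bad interval, and suppose $b\ge3$.

The convex function $g$ is finite on $[x_1,x_b]$. Comparing it with $f$ at $x_1$, $x_1+w$, $x_b-w$ and $x_b$ shows that its slopes on $[x_1+w,x_b-w]$ lie between $f'(x_1)-\delta/w$ and $f'(x_b)+\delta/w$. They therefore vary by $O(2^{-r})$, and the integral of $\Delta g\ge0$ over $I=[x_1+2w,x_b-2w]$ is $O(w^22^{-r})$. So the set
\[
W=\{x\in I:\Delta g(x)\ge2\delta\},
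\]
which contains $x_2,\dots,x_{b-1}$, has measure $O(3^{-r}(2/3)^u)=O(3^{-r-u/3})$. Each component of $W$ thus meets $O(2^{2u/3})$ of the intervals $J'$.

If $R$ is the shadow, then $x\in I$ belongs to $W$ exactly when there is $t$ with $(x,t)\in R$ such that $t_1+t_2-2t\ge2\delta$ for all $(x-w,t_1),(x+w,t_2)\in R$. This formula has two quantifier blocks, so $W$ has $2^{s^{O(1)}}$ components. Hence $b\le2^{s^{O(1)}}2^{2u/3}$.

Summing over the pieces, we see that for a suitable $u=s^{O(1)}$ one of the $2^u$ intervals $J'$ is bad for no piece. Then $(*)$ holds with $J_{i+1}=J''$ and $c=1/288$. Since $|J_i|/|J_{i+1}|=3^{u+2}$, \eqref{eq:ratio} gives the claim.
\end{proof}

\end{document}
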